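# STEIN'S PHENOMENON AND UNIFORM RISK REDUCTION IN MULTIVARIATE WAVELET SHRINKAGE

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask when pooling wavelet coefficients can lower the mean-square error for every signal, in i.i.d. Gaussian noise of known variance. Consider estimators that add finitely many corrections to the data, each with a fixed direction and depending arbitrarily on a fixed set of linear statistics. We prove that such a scheme can dominate the raw data if and only if three of its directions remain linearly independent after projection on the subspace that all three corrections observe. In particular, no bivariate estimator dominates the data, even after averaging over finitely many bases and shifts. Nor can it dominate an admissible univariate rule whose shrinkage towards zero vanishes at infinity.

Hard thresholding is different. We give an explicit univariate rule that dominates it, and pass the saving from parents to children. The resulting estimator has smaller risk than universal hard thresholding in the same orthonormal basis, for every signal and every sample size. With a fixed number of generations, it asymptotically attains the first-order risk of chi-square thresholding. No dominating rule based on the same coefficients does better to first order, except at a vanishing fraction of them.

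*Key words and phrases:* Admissibility, bivariate shrinkage, chi-square, hard thresholding, preliminary-test estimator, Stein's paradox.

## 1. Introduction

Suppose that a function $f$ is to be recovered from $n=2^J$ equispaced values observed in i.i.d. Gaussian noise. We take the variance to be known, and scale it to one. An orthonormal Discrete Wavelet Transform (DWT) turns the data into

$$Y_{j,k}=d_{j,k}+\varepsilon_{j,k},\qquad j=0,\ldots,J-1,\quad k=1,\ldots,2^j,\tag{1.1}$$

together with one smooth coefficient. We abbreviate the index to $i$ and write $\theta=(d_i)$, so that $Y\sim N(\theta,\mathbf I_n)$. The risk $R(\delta,\theta)=E_\theta|\delta(Y)-\theta|^2$ is $n$ times the Mean-Square Error (MSE) of the corresponding estimate of $f$. One estimator *dominates* another if its risk is nowhere larger and somewhere smaller.

The *univariate* rules of Donoho and Johnstone (1994) estimate $d_i$ from $Y_i$ alone. Later methods also consult coefficients at the same scale (Cai (1999), Cai and Silverman (2001)), the parent (Sendur and Selesnick (2002)), or the other part of a complex coefficient (Barber and Nason (2004)).

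Fryzlewicz (2007) treated the bivariate case in general. He paired $Y_i$ with an arbitrary jointly Gaussian variable and thresholded their chi-square statistic. The second variable comes from another wavelet basis in his BABTE algorithm, and from the parent in his BITUP algorithm. He found substantial reductions in risk, but noted that they are not uniform, and that his bounds cannot tell whether they are optimal. This raises a basic question. Which ways of pooling can help on some signals without doing harm on any other?

When every estimate may use all the data, the question belongs to classical admissibility theory. Stein (1956) showed that $Y$ can be dominated exactly when $n\ge3$, and Brown (1971) related admissibility to the recurrence of a diffusion. Zhou and Hwang (2005) built thresholding estimators that dominate $Y$. These results do not cover restricted patterns of pooling, and overlapping pairs that connect all $n$ coefficients cannot be treated as separate two-dimensional problems. Other comparisons are asymptotic. Cai (2008) showed that rate adaptivity requires pooling, and the estimators of Zhang (2005) improve on threshold rules up to a vanishing fraction of the minimax risk.

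In this paper, we answer the question for the raw data under every fixed finite pattern of linear pooling. Section 2 defines these patterns. In Section 3, we show that Stein's phenomenon occurs if and only if the pattern contains a *shared triple*. We also prove that bivariate estimators cannot dominate admissible univariate rules whose shrinkage towards zero vanishes at infinity. For independent observations, not necessarily Gaussian, we reduce domination of a coordinatewise rule to the cliques of the pooling graph.

Sections 4 and 5 concern hard thresholding, which in one dimension is the preliminary-test estimator. It has long been known to be inadmissible (Cohen (1965)). Sclove, Morris and Radhakrishnan (1972) dominated the version that keeps or kills a whole vector of dimension at least three. Erkmen and Goyal (2008) improved the univariate version for signals with a given rate of decay. We know of no explicit univariate rule in the literature that dominates it, and we construct one in Section 4.

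The saving is very small. In Section 5, we show that it can nevertheless pay for the whole first-order gain of BITUP. With all generations in use, it reduces $\log n$ to $\log\log n$ in the MSE rate for signals whose coefficients have an exact power-law order. Proofs are in the Appendix.

## 2. Motivation and preliminaries

Write $\eta^U(y)=yI(|y|>t)$ for hard thresholding, and $R^U(d)$ for its risk under $N(d,1)$. Let $\hat\theta^U$ apply it to every detail coefficient, with the universal threshold $t=(2\log n)^{1/2}$. BITUP uses $Y_iI(Y_i^2+Y_{p(i)}^2>t^2)$ instead, where $p(i)$ is the parent of $i$. The following example shows that no adjustment of this acceptance region can give domination. The conclusion is due to Kempthorne (1984).

**Example.** Under the prior $\theta\sim N(0,\mathbf I_n)$, the posterior mean of $d_i$ is $Y_i/2$. The estimates $0$ and $Y_i$ therefore have the same posterior loss, and all keep-or-kill rules have the same Bayes risk. Their risk functions are continuous, so none dominates another.

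We therefore allow arbitrary shrinkage functions and restrict only the information they use. A *scheme* is a finite list $(a_l,V_l)_{l=1}^N$ of non-random vectors $a_l\in\mathbb R^n$ and linear subspaces $V_l\subset\mathbb R^n$. Its estimators are

$$\delta(Y)=Y+g(Y),\qquad g(y)=\sum_{l=1}^N a_l\,g_l(P_{V_l}y),\tag{2.1}$$

where $P_V$ is orthogonal projection on $V$ and the $g_l$ are arbitrary real Borel functions. Thus the $l$th correction observes the data through $V_l$ and acts in the direction $a_l$. We impose no orthogonality, smoothness or growth conditions.

An estimator is *bivariate* if it has the form (2.1) with $\dim V_l\le2$ for all $l$. This class is closed under finite averages. It contains BABTE, BITUP with pre-set shifts, and their translation-invariant versions, as well as everything obtained from them by changing the shrinkage function.

We use three standard facts. Throughout, $\phi$ is the standard normal density and $e_i$ is the $i$th coordinate vector.

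- **(F1)** The estimator $Y$ is admissible in dimensions one and two (Stein (1956)).
- **(F2)** An admissible estimator of a normal mean equals $y+\nabla\log\mu(y)$ a.e., where $\mu$ is the everywhere finite convolution of the standard normal density with a non-negative measure. An estimator of this form is inadmissible if the diffusion with generator $\Delta+\nabla\log\mu\cdot\nabla$ is transient. It is admissible if the diffusion is recurrent and $\nabla\log\mu$ is bounded (Brown (1971, Theorem 5.1.1)). By comparison with Brownian motion, recurrence holds in dimension at most two if $\mu$ is bounded. Transience holds in dimension three if $\mu$ is bounded away from zero.
- **(F3)** If an admissible estimator has finite risk, then any estimator, possibly randomised, whose risk is nowhere larger equals it almost surely. Otherwise their midpoint, averaged over the randomisation, would dominate it.

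## 3. Generic domination properties

### 3.1. Comparison with the raw data

Three indices $l_1,l_2,l_3$ form a *shared triple* if

$$P_Ua_{l_1},\ P_Ua_{l_2},\ P_Ua_{l_3}\ \text{ are linearly independent, where } U=V_{l_1}\cap V_{l_2}\cap V_{l_3}.$$

**Theorem 3.1.** *Let $Y\sim N(\theta,\mathbf I_n)$ and fix a scheme.*

*(i) If the scheme has a shared triple, then one of its estimators has risk less than $n$ for every $\theta$.*

*(ii) If it has none, then any of its estimators with risk at most $n$ for every $\theta$ equals $Y$ a.e.*

The choice $a_l=e_l$, $V_l=\mathbb R^n$ gives Stein's theorem. A shared triple requires $\dim U\ge3$, so we obtain the following.

**Corollary 3.1.** *For every $n$, a bivariate estimator that is not a.e. equal to $Y$ has larger risk than $Y$ at some signal.*

The corollary also covers networks with one hidden layer, of any finite width and with any activation function.

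**Bivariate versus $m$-variate pooling.** Suppose that $d_i$ is estimated from $(Y_k)_{k\in N_i}$, where $i\in N_i$. A shared triple is then a set of three coefficients each of which uses the other two. There is none if each coefficient uses its ancestors, however many, or even all coarser scales. There is none for the sliding window of length three in the NeighCoeff method of Cai and Silverman (2001). On the other hand, one parent estimated jointly with its two children is enough.

### 3.2. Comparison with univariate rules

**Theorem 3.2.** *Let $\eta_1,\ldots,\eta_n$ be admissible estimators of the mean of $N(d,1)$ such that*

$$y\{\eta_i(y)-y\}\le0\ \text{ for all }y,\qquad \eta_i(y)-y\to0\ \text{ as }|y|\to\infty.$$

*Any bivariate estimator whose risk is nowhere larger than that of $(\eta_i(Y_i))_{i=1}^n$ equals it a.e.*

An example is $\eta(y)=y/[1+\exp\{(t^2-y^2)/2\}]$, a smooth version of hard thresholding with $\mu(y)=\phi(y)+\phi(t)$. By (F2), it is admissible in one dimension and can be dominated on any three coefficients. By Theorem 3.2, no bivariate estimator dominates it, whatever auxiliary variables are used.

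### 3.3. General independent observations

For pooling of coordinates, neither Gaussianity nor a tail condition is needed. Let $Y_1,\ldots,Y_n$ be independent, the law of $Y_i$ being indexed by $d_i\in\Theta_i\subset\mathbb R$, with $\theta$ ranging over $\prod_i\Theta_i$. Given sets $N_i\ni i$, call an estimator *local* if its $i$th component depends only on $(Y_k)_{k\in N_i}$. Call $C$ a *clique* if $C\subset N_i$ for every $i\in C$.

**Theorem 3.3.** *Suppose that, for each $i$, the possible laws of $Y_i$ are mutually absolutely continuous and $\eta_i(Y_i)$ has finite quadratic risk. Then $(\eta_i(Y_i))_{i=1}^n$ is dominated by a local estimator if and only if, for some clique $C$, the estimator $(\eta_i(Y_i))_{i\in C}$ is inadmissible for estimating $(d_i)_{i\in C}$ from $(Y_i)_{i\in C}$.*

When only ancestors are used, the cliques are singletons. Thus a rule can be dominated with the help of parents only if it can be dominated without them. The size of the improvement, however, can be very different in the two cases, as the next two sections show.

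## 4. Algorithm I: Corrected Univariate Thresholding

Our first algorithm, called CUT, adds a small correction to hard thresholding. Fix $t>0$ and $0<r\le\min(t,1/t)$.

1. Put $q=tr$, $h=qr/10$ and $\epsilon=q^2/1000$. Define
$$(y_1,\ldots,y_5)=(t-r,\ t-h,\ t,\ t+h,\ t+r),$$
$$(c_1,\ldots,c_5)=\epsilon\,(-q^2/50,\ 1,\ -2,\ 1,\ -q^2/50).$$
2. With $\omega(y)=\exp\{(t^2-y^2)_+/2\}$ and $\gamma=\sum_{l=1}^5c_l\,\omega(y_l)$, let
$$u(y)=\begin{cases}0,& y\le y_1,\\ \omega(y)^{-1}\sum_{l:\,y_l<y}c_l\,\omega(y_l),& y_1<y\le y_5,\\ \gamma/\{1+\gamma(y-y_5)\},& y>y_5.\end{cases}$$
3. Estimate $d$ by $\eta^C(Y)=\eta^U(Y)+u(Y)-u(-Y)$.

**Theorem 4.1.** *We have $2\cdot10^{-5}q^4\le\gamma\le10^{-3}$ and $|u|\le1$. For every $d$ and $Y\sim N(d,1)$,*

$$E\{\eta^C(Y)-d\}^2\le R^U(d)-EB(Y),\qquad B(y)=\frac{\gamma^2\,I(|y|>t-r)}{(1+|y|)^2}.\tag{4.1}$$

The construction uses the corner of $\omega$ at $t$. A second difference with spacing $h$ is of order $h$ on $\omega$, but only of order $h^2$ on a normal density. Perturbation near a non-smooth point was used by Shao and Strawderman (1994) to improve the positive-part James–Stein estimator.

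It matters below that the saving in (4.1) is the mean of an observable quantity, because the children of a coefficient can then spend it.

## 5. Algorithm II: Corrected Univariate Thresholding Using Parents

In our second algorithm, called CUTUP, each coefficient holds a budget $W_i$. Its children use this budget to restore values that hard thresholding would kill. The bookkeeping resembles the $\alpha$-investing of Foster and Stine (2008), and the weights are exponential weights of the kind studied by Leung and Barron (2006).

Take $t=(2\log n)^{1/2}$, $r=t^{-2}$, $t_0=t-r$ and $B_0=\int B\phi$. Fix a number $m\ge1$ of generations.

1. Compute the DWT. As in BITUP, the parent of $i=(j,k)$, $j\ge1$, is $p(i)=(j-1,\lceil k/2\rceil+\Delta_j)$, with pre-set integer shifts $\Delta_j$ and periodic locations. Set $W_i^{(0)}=0$, and read $W_{p(i)}^{(l)}$ as zero when $j=0$.
2. For $l=1,\ldots,m$ and each detail index $i$, compute
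$$s_i^{(l)}=\Big\{\frac{B_0+W_{p(i)}^{(l-1)}}{20t^3}\Big\}^{1/2},\qquad w_i^{(l)}=\frac{s_i^{(l)}e^{Y_i^2/4}}{1+s_i^{(l)}e^{Y_i^2/4}},$$
$$W_i^{(l)}=B(Y_i)+(w_i^{(l)})^2I(|Y_i|\le t_0).$$
3. Estimate $d_i$ by
$$\hat d_i^{(m)}=\eta^C(Y_i)+w_i^{(m)}Y_i\,I(|Y_i|\le t_0).$$
4. Keep the smooth coefficient, call the resulting vector $\hat\theta^{(m)}$, and invert the DWT.

The estimate $\hat d_i^{(m)}$ uses $Y_i$ and its first $m-1$ ancestors. For $m=2$ it is bivariate. In that case, when $|Y_{p(i)}|\le t_0$, the odds of the weight equal $\exp\{(Y_i^2+Y_{p(i)}^2-t^2)/4\}$ up to constants and powers of $t$. For $m=J$, a single coarse-to-fine pass computes the estimator in $O(n)$ operations.

### 5.1. Uniform improvement on hard thresholding

**Theorem 5.1.** *For every $n=2^J\ge2$, every $m\ge1$ and every $\theta\in\mathbb R^n$,*

$$R(\hat\theta^{(m)},\theta)\le R(\hat\theta^U,\theta)-\frac14\sum_iEW_i^{(m)}<R(\hat\theta^U,\theta).$$

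CUTUP therefore inherits every MSE upper bound for universal hard thresholding, including the oracle inequality and the Besov rates, with unchanged constants.

### 5.2. First-order optimality of the CUTUP algorithm

Fix $m$ and $\beta\in\mathbb R^m$. As $n\to\infty$, consider any index $i=i_n$ at a level $j\ge m-1$, and any signal with

$$(d_i,\ d_{p(i)},\ \ldots,\ d_{p^{m-1}(i)})=t\beta.\tag{5.1}$$

**Theorem 5.2.** *(i) Under (5.1), if $|\beta|\ne1$, then*

$$t^{-2}E(\hat d_i^{(m)}-d_i)^2\to\beta_1^2\,I(|\beta|<1).$$

*(ii) For each $n$, let $\tilde\theta$ estimate each $d_i$ from $Y_i$ and its first $m-1$ ancestors, and suppose that $R(\tilde\theta,0)\le R(\hat\theta^U,0)$. There is a set of at most $3n/t$ indices, not depending on $\beta$, such that for $i_n$ outside this set and $|\beta|<1$, (5.1) implies*

$$\liminf_{n\to\infty}t^{-2}E(\tilde d_i-d_i)^2\ge\beta_1^2.$$

For hard thresholding, the corresponding limit is $\beta_1^2I(|\beta_1|<1)$ when $|\beta_1|\neq1$. CUTUP thus reduces the region of large risk from a slab to a ball. The same ball is obtained by thresholding the chi-square statistic of the $m$ coefficients at $t^2$. In the sense of Theorem 5.2, the circle used by BITUP is optimal, and its gain is available with no loss in total risk at any signal. Part (ii) is a two-point argument in the spirit of Brown and Low (1996) and Cai (2008).

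### 5.3. Using all generations

Put $\lambda=12\{\log(5t)\}^{1/2}$, which is of order $(\log\log n)^{1/2}$. Call $i$ *persistent* if it has an ancestor $i^*$, possibly itself, with $|d_{i^*}|\ge t+\lambda$, and all coefficients on the path from $i^*$ to $i$, inclusive, have modulus in $[\lambda,t^2]$. Let $\mathcal P$ be the set of persistent indices.

**Theorem 5.3.** *For every $n=2^J\ge2$ and every $\theta$,*

$$R(\hat\theta^{(J)},\theta)\le1+17|\mathcal P|+\sum_{i\notin\mathcal P}R^U(d_i),$$

*where the sum is over detail indices.*

**Corollary 5.1.** *Fix $\nu>0$ and $0<C_1\le C_2$. If $C_1\le n^{-1/2}2^{j(\nu+1/2)}|d_{j,k}|\le C_2$ for all $j,k$, then the MSE of $\hat\theta^{(J)}$ is*

$$O\{(n^{-1}\log\log n)^{2\nu/(2\nu+1)}\},$$

*while that of $\hat\theta^U$ is at least of order $(n^{-1}\log n)^{2\nu/(2\nu+1)}$.*

Block thresholding removes the logarithm entirely on such signals (Cai (1999)). The new feature here is that the rate improves while domination holds exactly.

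We have not optimised the constants. At sample sizes met in practice, CUTUP as defined is numerically almost the same as hard thresholding, and we report no simulations. The results of this section do not cover an estimated variance, or a comparison between translation-invariant versions. Those of Section 3 show that a loss must occur somewhere, but do not give its size.

## Appendix 1. Proofs

Theorems 3.1 and 3.2 rest on one lemma. Its proof averages over translations, as in the Hunt–Stein theorem, until only corrections that observe a common subspace remain.

Let $b_1,\ldots,b_n$ be continuous functions on $\mathbb R$ that vanish at $\pm\infty$. Let $\mathcal B$ consist of the vector fields $b(y)=(b_i(y_i+\tau_i))_{i=1}^n$ with $\tau_i\in\mathbb R\cup\{\infty\}$, where $\tau_i=\infty$ gives the zero component. Call $i$ *active* for $b$ if the $i$th component is not identically zero. Consider the condition

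$$R(Y+b+g,\theta)\le R(Y+b,\theta)\quad\text{for all }\theta.\tag{A.1}$$

**Lemma A.1.** *Suppose that (A.1) holds for some $b\in\mathcal B$ and some $g$ as in (2.1) that is not a.e. zero. Then it holds for some $b\in\mathcal B$ and some function $g$, not a.e. zero, with the following properties. There is a subspace $U$, containing $e_i$ for every active $i$, such that $g$ depends only on $P_Uy$ and takes values in*

$$K_U=\operatorname{span}\{P_Ua_l:\ U\subset V_l\}.$$

**Proof.** Write $T_vg(y)=g(y+v)$. Let $\mathcal G$ be the space of locally square-integrable $g$ with the following property. For every $S\subset\{1,\ldots,N\}$, every vector $c$ orthogonal to $\{a_l:l\notin S\}$, and all $v_l\in V_l^\perp$,

$$\prod_{l\in S}(1-T_{v_l})\,\langle c,g\rangle=0\quad\text{a.e.}\tag{A.2}$$

This space is translation invariant and weakly closed in $L^2_{\rm loc}$. It contains every locally square-integrable $g$ of the form (2.1), because $1-T_{v_l}$ annihilates the $l$th summand. No integrability of the individual summands is needed.

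Call $(b,g)\in\mathcal B\times\mathcal G$ a *solution* if (A.1) holds. By the triangle inequality, (A.1) implies

$$\sup_\theta E_\theta|g(Y)|^2\le C,\tag{A.3}$$

with $C$ depending only on $\mathcal B$. In particular, the pair in the hypothesis is a solution, and $G(\theta)=E_\theta g(Y)$ is bounded. Translates $(T_vb,T_vg)$ of a solution are solutions. For fixed $b$, averages of solutions are solutions, by Jensen's inequality.

Every sequence of solutions has a subsequence along which $b$ converges boundedly and pointwise in $\mathcal B$, and $g$ converges weakly in $L^2_{\rm loc}$. The limit is a solution, since the left side of (A.1) is lower semicontinuous and the right side converges. By (A.3) and the Cauchy–Schwarz inequality, $G$ converges pointwise as well.

Among solutions with $g\ne0$, choose one with the fewest active indices. Subject to this, maximise the dimension of

$$H=\{v:\ v_i=0\text{ for all active }i,\ \text{ and }T_{sv}g=g\text{ for all }s\in\mathbb R\}.$$

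Put $U=H^\perp$ and $A_{v,L}=L^{-1}\int_0^LT_{sv}\,ds$. We claim that

$$\sup_\theta|A_{v,L}G(\theta)|\to0\quad\text{as }L\to\infty,\quad\text{for every }v\notin H.\tag{A.4}$$

First let $v_i\ne0$ for an active $i$. Then $G(\theta)\to0$ as the $i$th coordinate of $\theta$ tends to $\pm\infty$, uniformly in the other coordinates. Otherwise, translating along an offending sequence and taking a limit would give a solution with $G(0)\ne0$ and fewer active indices. Since $G$ is bounded, (A.4) follows.

Next let $v\notin H$ vanish at all active indices. Then $(b,A_{v,L}g)$ is a solution. If (A.4) fails along sequences $L_k\to\infty$ and $\theta_k$, translate $(b,A_{v,L_k}g)$ by $\theta_k$ and take a limit $(b',g')$. We have $g'\ne0$, and by minimality $b'$ has the same active indices as $b$. The function $g'$ is invariant under $H$. It is also invariant along $v$, because (A.3) bounds the $L^2$ norm of $(1-T_{sv})A_{v,L}g$ on every unit ball by a constant times $|s|/L$. This contradicts the maximality of $\dim H$, and proves (A.4).

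Now take $S=\{l:U\not\subset V_l\}$. For each $l\in S$, choose $v_l\in V_l^\perp\setminus H$. Let $c$ be orthogonal to $\{a_l:l\notin S\}$. Apply (A.2) to multiples of the $v_l$, take expectations and average, to get

$$\prod_{l\in S}(1-A_{v_l,L})\,\langle c,G\rangle=0.$$

The operators $A_{v_l,L}$ are contractions in the supremum norm. Expanding the product and using (A.4) gives $\langle c,G\rangle=0$. By completeness of the normal location family, $\langle c,g\rangle=0$ a.e. Hence $g$ takes values in $\operatorname{span}\{a_l:U\subset V_l\}$.

Finally, $b$ takes values in $U$, and $g(Y)$ is independent of $P_HY$. Therefore

$$R(Y+b+g,\theta)=R(Y+b+P_Ug,\theta)+E_\theta|P_Hg(Y)|^2.$$

Thus $P_Ug$ satisfies (A.1). It is non-zero, since otherwise this identity and (A.1) would force $g=0$. It has all the required properties. ∎

**Proof of Theorem 3.1.** (i) Let $A$ have columns $a_{l_1},a_{l_2},a_{l_3}$, and let $U=V_{l_1}\cap V_{l_2}\cap V_{l_3}$. Put $D=P_UA(A^TP_UA)^{-1}$, so that $D^TA=\mathbf I_3$. The vector $x=D^Ty$ depends only on $P_Uy$. Hence

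$$g(y)=-\frac{cAx}{1+|x|^2},\qquad c=\|A\|_{\rm op}^{-2},$$

belongs to the scheme. Direct calculation gives

$$2\operatorname{div}g+|g|^2\le\frac{-2c(3+|x|^2)+c|x|^2}{(1+|x|^2)^2}<0.$$

By Stein's (1981) identity, the mean of the left side is $R(Y+g,\theta)-n$.

(ii) Suppose that the claim fails, and apply Lemma A.1 with all $b_i=0$. If three vectors $P_Ua_l$ with $U\subset V_l$ were independent, their indices would form a shared triple. So $K=K_U$ has dimension at most two. Hold $P_{K^\perp}\theta=0$. Then $P_KY+g(Y)$ is a randomised estimator of $P_K\theta$ from $P_KY$, with risk at most $\dim K$. By (F1) and (F3), $g=0$ a.e., a contradiction. ∎

**Proof of Theorem 3.2.** By (F2), after a change on a null set, $b_i(y)=\eta_i(y)-y$ equals $\mu_i'(y)/\mu_i(y)$ for a Gaussian mixture $\mu_i$. Thus $b_i$ is continuous and vanishes at infinity. The sign condition gives $\mu_i\le\mu_i(0)$.

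A bivariate estimator can be written as $Y+b+g$ with $g$ as in (2.1), after adding the pairs $(e_i,\operatorname{span}e_i)$ to its scheme. If $g\ne0$, apply Lemma A.1. Since $K_U\ne\{0\}$, we have $U\subset V_l$ for some $l$, and so $\dim U\le2$.

On $U$ we have $b=\nabla\log\mu$, where $\mu(y)$ is the product of $\mu_i(y_i+\tau_i)$ over the active indices. This is a Gaussian mixture, with Lebesgue mixing measure in the remaining directions of $U$. Both $\mu$ and $\nabla\log\mu$ are bounded. By (F2), $P_UY+b$ is admissible for estimating $P_U\theta$ from $P_UY$. Now (A.1) and (F3) give $g=0$, a contradiction. ∎

**Proof of Theorem 3.3.** An improvement on a clique is local, which proves one direction. For the other, assume admissibility on every clique. Call the risk of an estimator minus that of $\eta$ its *excess*. We show, by induction on $n$, that a local estimator $\delta$ with non-positive excess equals $\eta$. For $n=1$ this is (F3).

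We first record a compactness fact. Fix $\theta_0$, and regard estimators as elements of $L^2(P_{\theta_0})$. Each set $\{\delta:R(\delta,\theta)\le c\}$ is convex, and is closed by Fatou's lemma and mutual absolute continuity. It is therefore weakly closed, and it is weakly compact when $\theta=\theta_0$. Locality, and prescribing one component, are also weakly closed constraints. So a family of such constraints that includes a risk bound at $\theta_0$ can be met whenever each finite subfamily can.

Each $\eta_j$ is admissible, since singletons are cliques. Hence, for every $\epsilon>0$, there is a finitely supported prior $\pi_\epsilon$ on $\Theta_j$ under which every estimator of $d_j$ has average excess at least $-\epsilon$. If not, the separating hyperplane theorem would give, for each finite subset of $\Theta_j$, an estimator with excess at most $-\epsilon/2$ on that subset. By compactness, one estimator would achieve this on all of $\Theta_j$, contradicting admissibility.

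Suppose now that $j\notin N_i$. Draw $d_j$ from $\pi_\epsilon$, and hold the other parameters fixed. Then $\delta_j$ is a randomised estimator based on $Y_j$, so its average excess is at least $-\epsilon$. The other components therefore have total average excess at most $\epsilon$.

Integrate $Y_j$ out of these components, using its marginal law. By Jensen's inequality, we obtain a local estimator for the problem without $j$, whose excess is at most $\epsilon$ everywhere. Its $i$th component is still $\delta_i$. By compactness, there is such an estimator with $\epsilon=0$. The cliques of the smaller problem are cliques of the original one, so the induction hypothesis gives $\delta_i=\eta_i$.

The remaining indices have $N_i=\{1,\ldots,n\}$ and form a clique $C$. With the other parameters fixed, $(\delta_i)_{i\in C}$ is a randomised estimator for the problem on $C$, and its excess is non-positive. By (F3), it equals $(\eta_i)_{i\in C}$. ∎

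**Proof of Theorem 4.1.** Note that $q,r\le1$ and $y_1\ge0$. We have $1\le\omega(y_1)\le e$ and

$$\log\omega(y_2)=th-h^2/2\in[0.095q^2,\ 0.1q^2].$$

Since $\gamma/\epsilon=\omega(y_2)-1-(q^2/50)\{\omega(y_1)+1\}$, it follows that $\epsilon q^2/50\le\gamma\le\epsilon$. The partial sums of $c_l\,\omega(y_l)$ are at most $1.2\epsilon$ in modulus, and $\omega\ge1$. Hence $|u|\le1.2\epsilon$.

The function $u$ jumps by $c_l$ at $y_l$. Between the jumps, $u'=yu$ below $t$, $u'=0$ on $(t,y_5)$, and $u'=-u^2$ above $y_5$. Write $\eta^U(Y)-d=(Y-d)-YI(|Y|\le t)$ and integrate by parts. Adding $u$ to $\eta^U$ then changes the risk by

$$2\sum_{l=1}^5c_l\,\phi(y_l-d)+E\{u(Y)^2I(y_1<Y\le y_5)\}-E\{u(Y)^2I(Y>y_5)\}.\tag{A.5}$$

Put $x=t-d$ and $Q=\phi(x)\cosh(rx)$. The power series of $\cosh$ gives

$$\phi(x-h)-2\phi(x)+\phi(x+h)\le2\phi(x)\{\cosh(hx)-1\}\le2(h/r)^2Q=\frac{q^2}{50}Q.$$

Also,

$$\phi(x-r)+\phi(x+r)=2e^{-r^2/2}Q\ge1.2Q,\qquad P(y_1<Y\le y_5)\le2rQ\le2Q.$$

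The first term of (A.5) is therefore at most

$$-0.008\,\epsilon q^2Q=-8\epsilon^2Q\le-4\epsilon^2P(y_1<Y\le y_5).$$

The second term is at most $2\epsilon^2P(y_1<Y\le y_5)$. For $y>y_5$, we have $u(y)\ge\gamma/(1+y)$. Since $\gamma\le\epsilon$, (A.5) is at most $-E\{B(Y)I(Y>0)\}$, for every real $d$.

By symmetry, adding $-u(-y)$ changes the risk by at most $-E\{B(Y)I(Y<0)\}$. The two corrections are never non-zero together, so their effects add. ∎

The next lemma bounds the cost of restoring a killed coefficient.

**Lemma A.2.** *Let $t\ge1$, $0<t_0\le t$ and $s>0$. Put $w(y)=se^{y^2/4}/(1+se^{y^2/4})$ and $v(y)=yw(y)I(|y|\le t_0)$. For $Y\sim N(d,1)$,*

$$F(d):=E\big[\{v(Y)-d\}^2-d^2+w(Y)^2I(|Y|\le t_0)\big]\le1.1\,t^3s^2\chi(d),$$

*where $\chi(d)=e^{-d^2/2}\cosh\{d\min(t_0,\sqrt3)\}\le e^{3/2}$.*

**Proof.** Since $w'=yw(1-w)/2$, we have $v^2-2yv+2v'=w(2-y^2)$ on $(-t_0,t_0)$. Integration by parts gives $F(d)=\int\phi(y-d)\,\kappa(dy)$. Here the even signed measure $\kappa$ has density $w(2+w-y^2)$ on $(-t_0,t_0)$, and atoms of mass $-2t_0w(t_0)$ at $\pm t_0$.

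The function $2+w-y^2$ decreases in $|y|$. So, for some $y_0\le\min(t_0,\sqrt3)$, the measure $\kappa$ is non-negative on $|y|<y_0$ and non-positive elsewhere. Consequently,

$$F(d)=e^{-d^2/2}\int\cosh(yd)\,\phi(y)\,\kappa(dy)\le e^{-d^2/2}\cosh(y_0d)\,F(0).$$

Finally, $w^2\phi\le s^2/\sqrt{2\pi}$, so

$$0\le F(0)=\int_{-t_0}^{t_0}(y^2+1)w^2\phi\,dy\le1.1\,t^3s^2.\qquad∎$$

**Proof of Theorem 5.1.** By induction, $W_i^{(l)}$ is non-decreasing in $l$. Write $W_i=W_i^{(m)}$ and

$$D_i=E(\hat d_i^{(m)}-d_i)^2-R^U(d_i).$$

The CUT correction acts only on $|Y_i|>t_0$. The restoring term acts only on $|Y_i|\le t_0$, where $\eta^U=0$. Their effects on the risk therefore add.

The variable $s_i^{(m)}$ depends only on strict ancestors of $i$, so it is independent of $Y_i$. Apply Theorem 4.1, and apply Lemma A.2 conditionally on $s_i^{(m)}$. This gives

$$D_i\le-EW_i+0.055\,\chi(d_i)\,(B_0+EW_{p(i)}).$$

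Since $B$ is even and vanishes on $[-t_0,t_0]$,

$$EW_i\ge EB(Y_i)=e^{-d_i^2/2}\int\cosh(yd_i)B(y)\phi(y)\,dy\ge\chi(d_i)B_0>0.$$

Also, $0.055e^{3/2}<1/4$. Hence

$$D_i\le-\tfrac34EW_i+\tfrac14EW_{p(i)}.\tag{A.6}$$

Each index has at most two children, so summing (A.6) completes the proof. ∎

**Proof of Theorem 5.2.** (i) Write $X\simeq x$ if $2t^{-2}\log X\to x$ in probability. Since $q=1/t$, Theorem 4.1 gives $\gamma\simeq0$, and so $B_0\simeq-1$.

Let $i_k=p^{k-1}(i)$ and $S_k=\beta_k^2+\cdots+\beta_m^2$, with $S_{m+1}=0$. We show, for $k=m,\ldots,1$ and $l=m-k+1$, that

$$(s_{i_k}^{(l)})^2\simeq-(1-S_{k+1})_+,\qquad W_{i_k}^{(l)}\simeq-(1-S_k)_+.\tag{A.7}$$

The first relation holds for $k=m$. Given the first relation at $k$, the squared odds of the weight satisfy

$$(s_{i_k}^{(l)})^2\exp(Y_{i_k}^2/2)\simeq\beta_k^2-(1-S_{k+1})_+.\tag{A.8}$$

Thus $(w_{i_k}^{(l)})^2\simeq-(1-S_k)_+$, which gives the second relation on the event $|Y_{i_k}|\le t_0$. The complementary event has vanishing probability unless $|\beta_k|\ge1$. In that case $S_k\ge1$, and on this event $\log B(Y_{i_k})=O_P(\log t)$, as required. The second relation at $k$ implies the first at $k-1$. This proves (A.7).

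By (A.8), $w_i^{(m)}\to0$ in probability if $|\beta|<1$, and $w_i^{(m)}\to1$ in probability if $|\beta|>1$ and $\beta_1\ne0$. We always have

$$|\hat d_i^{(m)}-Y_i|\le t+1,\qquad P(t_0<|Y_i|\le t)\le t^{-2}.\tag{A.9}$$

So $t^{-1}(\hat d_i^{(m)}-Y_i)$ is bounded. It tends in probability to $-\beta_1$ if $|\beta|<1$, and to zero if $|\beta|>1$. When $\beta_1=0$, this follows directly from $Y_i=O_P(1)$. Since $t^{-1}(Y_i-d_i)\to0$ in $L^2$, the result follows.

(ii) We have $R^U(0)\le4t\phi(t)\le2t/n$, and so $R(\tilde\theta,0)\le3t$. At most $3n/t$ indices therefore have $E_0\tilde d_i^2>t^2/n$. For any other index, the event $A=\{|\tilde d_i|>1\}$ has null probability at most $t^2e^{-t^2/2}$.

Under (5.1), the likelihood ratio of the $m$ observations involved is $\exp(|\beta|^2t^2/2+|\beta|t\zeta)$, with $\zeta\sim N(0,1)$. Hence

$$P(A)\le t^2\exp\{-(1-|\beta|^2)t^2/2+t^{3/2}\}+P(\zeta>t^{1/2})\to0.$$

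The risk of $\tilde d_i$ is at least $(|\beta_1|t-1)_+^2\{1-P(A)\}$, which proves the claim. ∎

**Proof of Theorem 5.3.** For $m=J$, the recursion holds with the superscripts dropped. Fix $i\in\mathcal P$. Let $\Omega$ be the event that all noise variables on the path from $i^*$ to $i$ are at most $\lambda/2$ in modulus. The path has at most $J\le t^2$ indices, so

$$P(\Omega^c)\le2t^2e^{-\lambda^2/8}\le t^{-2}.$$

On $\Omega$, we have $|Y_{i^*}|>t$, and $\lambda/2\le|Y_k|\le1.5t^2$ for every index $k$ on the path.

We show, going down the path, that $W_k\ge6\cdot10^{-11}t^{-12}$ on $\Omega$. If $|Y_k|>t_0$, as is the case at $i^*$, this follows from $W_k=B(Y_k)$ and $\gamma\ge2\cdot10^{-5}t^{-4}$. Otherwise, the bound at the parent gives $s_k\ge10^{-6}t^{-8}$, and so

$$s_ke^{Y_k^2/4}\ge10^{-6}t^{-8}(5t)^9\ge t.$$

Then $1-w_k\le1/t$ and $W_k\ge1/4$, which completes the induction.

It follows that $|\hat d_i^{(J)}-Y_i|\le1$ on $\Omega$, unless $t_0<|Y_i|\le t$. By (A.9),

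$$E(\hat d_i^{(J)}-Y_i)^2\le1+2t^{-2}(t+1)^2\le9,$$

so the risk at $i$ is at most $16$. Summing (A.6) over $i\notin\mathcal P$, and using $W_i\le1$, gives

$$\sum_{i\notin\mathcal P}D_i\le\tfrac12\sum_{i\in\mathcal P}EW_i\le\tfrac12|\mathcal P|.$$

The smooth coefficient contributes one. ∎

**Proof of Corollary 5.1.** We have

$$R^U(d)=d^2P(|Y|\le t)+E\{(Y-d)^2I(|Y|>t)\}.$$

The last term is even in $d$, and its second derivative is bounded uniformly in $t$. Hence $R^U(d)\le2t/n+Cd^2$. The same display gives $R^U(d)=O(1)$ for $|d|\ge2t$.

Let $j_1$ and $j_2$ be the last levels at which $C_1n^{1/2}2^{-j(\nu+1/2)}$ is at least $2t$ and at least $\lambda$, respectively. Then $2^{j_2}\asymp(n/\lambda^2)^{1/(2\nu+1)}$. For large $n$, all indices at levels $j_1,\ldots,j_2$ are persistent. In Theorem 5.3, the levels up to $j_2$ therefore contribute $O(2^{j_2})$, and the finer levels contribute $O(t+\lambda^22^{j_2})$. This gives the upper bound.

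For the lower bound, take the first level at which $C_2n^{1/2}2^{-j(\nu+1/2)}\le t/2$. It has of the order of $(n/t^2)^{1/(2\nu+1)}$ coefficients, each of order $t$ in modulus. Hard thresholding kills each of them with probability tending to one. ∎

## References

Barber, S. and Nason, G. P. (2004). Real nonparametric regression using complex wavelets. *J. Roy. Statist. Soc. Ser. B* **66**, 927-939.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42**, 855-903.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524-2535.

Cai, T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* **27**, 898-924.

Cai, T. (2008). On information pooling, adaptability and superefficiency in nonparametric function estimation. *J. Multivariate Anal.* **99**, 421-436.

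Cai, T. and Silverman, B. W. (2001). Incorporating information on neighbouring coefficients into wavelet estimation. *Sankhyā Ser. B* **63**, 127-148.

Cohen, A. (1965). Estimates of linear combinations of the parameters in the mean vector of a multivariate distribution. *Ann. Math. Statist.* **36**, 78-87.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425-455.

Erkmen, B. I. and Goyal, V. K. (2008). Beyond thresholding: analysis and improvements for deterministic parameter estimation. arXiv:0801.3490.

Foster, D. P. and Stine, R. A. (2008). α-investing: a procedure for sequential control of expected false discoveries. *J. Roy. Statist. Soc. Ser. B* **70**, 429-444.

Fryzlewicz, P. (2007). Bivariate hard thresholding in wavelet function estimation. *Statist. Sinica* **17**, 1457-1481.

Kempthorne, P. J. (1984). Admissible variable-selection procedures when fitting regression models by least squares for prediction. *Biometrika* **71**, 593-597.

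Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* **52**, 3396-3410.

Sclove, S. L., Morris, C. and Radhakrishnan, R. (1972). Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. *Ann. Math. Statist.* **43**, 1481-1490.

Sendur, L. and Selesnick, I. (2002). Bivariate shrinkage functions for wavelet-based denoising exploiting interscale dependency. *IEEE Trans. Signal Process.* **50**, 2744-2756.

Shao, P. Y.-S. and Strawderman, W. E. (1994). Improving on the James-Stein positive-part estimator. *Ann. Statist.* **22**, 1517-1538.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**, 197-206.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135-1151.

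Zhang, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Statist.* **33**, 54-100.

Zhou, H. H. and Hwang, J. T. G. (2005). Minimax estimation with thresholding and its application to wavelet analysis. *Ann. Statist.* **33**, 101-125.
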